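\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HB}{\mathcal{H}}
\newcommand{\hp}{(P,\mathcal{T})}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\restr}[2]{#1{\mid}_{#2}}
\newcommand{\wf}{\models_{\mathrm{wf}}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\var}{\mathit{var}}
\newcommand{\ground}{\mathit{ground}}

\begin{document}

\title{Soundness and Datalog Completeness\\ for Safe Hybrid Rules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the soundness and completeness results of Drabent
and Ma\l uszy\'nski for hybrid programs. These are finite sets of normal
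clauses with constraints from an external first order theory, under the
well-founded semantics. We assume that the rules are safe or that the
constraints have the witness property. The operational semantics is then
sound. If moreover the Herbrand universe is finite, it is complete for every
goal and every selection rule. Both statements are relative to the constraint
of the goal, a proviso that has to be added to two clauses of the original
formulation.

Both directions, for both kinds of derivation trees, follow from one lemma
about the constraints that replace negative literals. The proof needs no
ground instances of trees, no results on SLD-resolution and no solved forms
of constraints.

\medskip\noindent
{\bf Keywords:} hybrid rules, well-founded semantics, constructive negation,
alternating fixpoint.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main result of Drabent and
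Ma\l uszy\'nski on hybrid rules \cite{DM09}. A hybrid program $\hp$ consists
of a first order theory $\T$, for instance an ontology, and a finite set $P$
of normal clauses whose bodies may contain formulae in the language of $\T$,
called constraints. Each model of $\T$ turns $P$ into an ordinary logic
program, and so determines a well-founded model. Queries are answered without
choosing a model of $\T$, by derivation trees of two kinds. A t-tree yields
constraints under which its root is true, and a tu-tree yields constraints
under which its root is false. Trees of each kind call trees of the other kind
to deal with negative literals.

The result in question \cite[Theorems 4.9 and 4.14]{DM09} has two halves.
The trees are sound if $P$ is safe or the constraints have the witness
property. They are complete, for every selection rule, if the Herbrand
universe is finite and both $P$ and the goal are safe.

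The original proof forms ground instances of the trees, relates them to
SLD-trees of auxiliary definite programs, and applies soundness and
completeness of SLD-resolution. This takes four arguments, one for each kind
of tree and each direction. Completeness also requires that an infinite tree
be summarized by one finite constraint. That is achieved syntactically, through
an invariant on the safeness of nodes, a transfer of answers between goals, a
solved form for constraints, and a notion of maximal tree.

The present proof rests on two observations. First, the two kinds of trees
differ only in the choice of the constraint that replaces a selected literal
$\neg A$. We call this constraint a \emph{guard}. If the guards express
``$A\notin S$'' for a set $S$ of ground atoms, then the tree computes what is
provable when $\neg A$ is read as $A\notin S$. Each direction of this
conclusion needs only one direction of the hypothesis (Lemma~\ref{guards}).
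Soundness follows by taking for $S$ the non-false atoms, or the true atoms, of
the well-founded model. Completeness follows by taking the stages of the
alternating fixpoint construction.

Second, once we know what a tree computes, the form of its leaves is
irrelevant. Over a finite Herbrand universe, what it computes depends on the
truth values of finitely many sentences. By compactness, finitely many leaves
already compute it.

We obtain both halves under the original hypotheses, except that safeness of
the goal is not needed. For completeness, as for soundness, the witness
property may replace safeness of the program. Two clauses of the original
statements leave out the constraint of the goal, and fail if read literally
(Example~\ref{proviso}). We restore that constraint; for goals without a
constraint nothing changes.

Sections~\ref{prel} and~\ref{hybrid} recall the well-founded semantics and
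hybrid programs. Section~\ref{reasoning} defines the trees and proves the two
theorems, and Section~\ref{decid} gives a direct proof of the accompanying
decidability result. Related work and conclusions follow. The two lemmas that
inspect the branches of a tree are proved in the Appendix.

\section{Preliminaries}\label{prel}

\subsection{Normal logic programs and the well-founded semantics}\label{wfs}

We fix a set $\F$ of function symbols, containing a constant, and a set of
\emph{rule predicates}. The Herbrand universe is the set of ground terms; it
is finite iff $\F$ is a finite set of constants. By $\HB$ we denote the set of
ground atoms with rule predicates. Let $Q$ be a set of ground rules
$H\gets L_1,\ldots,L_n$, where $H$ is an atom and the $L_i$ are literals.

\begin{df}
Let $S\subseteq\HB$. An \textbf{$S$-proof} of a ground literal is a finite tree
defined inductively. If $A\notin S$ then the single node $\neg A$ is an
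$S$-proof of $\neg A$. If $H\gets L_1,\ldots,L_n$ is in $Q$ ($n\geq0$) then a
root $H$, with $S$-proofs of $L_1,\ldots,L_n$ as subtrees, is an $S$-proof
of~$H$. A conjunction of ground literals is \textbf{$S$-provable} if each of
them has an $S$-proof. The set of $S$-provable atoms is denoted by $\Gamma(S)$.
\end{df}

Thus $\Gamma(S)$ is the part within $\HB$ of the least model of
$Q\cup\{\neg A\mid A\notin S\}$, where negative literals are treated as new
atoms.

We write a 3-valued interpretation as a pair $(X,Y)$ with
$X\subseteq Y\subseteq\HB$. The atoms in $X$ are true, those outside $Y$ are
false, and the others are undefined. Negation swaps true and false. A
conjunction is true if all its members are true, and false if some member is
false. In this notation the operator $\Psi$ of \cite[Section 2.1]{DM09} is
\[
  \Psi(X,Y)=(\Gamma(Y),\Gamma(X)).
\]
It is monotonic with respect to inclusion of the sets of true literals. Its
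least fixed point, reached by iteration from $(\emptyset,\HB)$, is the
\textbf{well-founded model} $\WF(Q)=(W,U)$. So $W=\Gamma(U)$ and
$U=\Gamma(W)$. Hence, for a conjunction $\ol L$ of ground literals,
\begin{equation}\label{truth}
\begin{array}{lcl}
\ol L \text{ is true in } \WF(Q) & \text{iff} & \ol L \text{ is $U$-provable},\\[2pt]
\ol L \text{ is not false in } \WF(Q) & \text{iff} & \ol L \text{ is $W$-provable}.
\end{array}
\end{equation}
After an even number $k$ of iterations of $\Psi$ the set of true atoms is
$\Gamma^k(\emptyset)$. Until the fixed point is reached, each iteration makes
some undefined atom defined. So for finite $\HB$,
\begin{equation}\label{stages}
  W=\Gamma^k(\emptyset) \quad\text{and}\quad U=\Gamma^{k+1}(\emptyset)
  \qquad\text{for every even } k\geq|\HB|.
\end{equation}

\subsection{External theories}

An \emph{external theory} $\T$ is a set of first order axioms over $\F$ and
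predicates other than the rule predicates. Certain formulae of its language
are designated as \textbf{constraints}. As in \cite[Section 4.1]{DM09}, they
include {\bf true}, {\bf false} and the equations between terms, and are closed
under $\land$, $\lor$, $\neg$ and $\exists$. Up to equivalence they are then
closed under substitution of ground terms. A comma stands for conjunction.

It is required in \cite{DM09} that $\T$ contains Clark's equality theory CET
\cite{Cla78}. We use only its equality axioms, which allow us to read $=$ as
identity, and the \emph{freeness} axioms
\[
 f(\ol x)=f(\ol y)\to\ol x=\ol y, \qquad\qquad
 f(\ol x)\neq g(\ol y)\quad\text{for distinct } f,g\in\F .
\]
So distinct ground terms have distinct values. A model may also have elements
that are not values of ground terms. Throughout, $M$ ranges over the models of
$\T$, and satisfiability and implication of constraints refer to these models.

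The set of free variables of $F$ is $\var(F)$. The \textbf{restriction}
$\restr{C}{F}$ is $C$ with its free variables outside $\var(F)$ existentially
quantified. A \textbf{grounding} is a map from all variables to ground terms.
It is applied to the free variables of a formula.

\section{Integration of rules and external theories}\label{hybrid}

The definitions in this section are those of \cite{DM09}.

\begin{df}[Syntax]
A \textbf{goal} is a conjunction $C,\ol L$ of a constraint $C$ and a possibly
empty sequence $\ol L$ of literals with rule predicates. A \textbf{hybrid rule}
has the form $H\gets C,\ol L$, where $H$ is an atom with a rule predicate. A
\textbf{hybrid program} is a pair $\hp$ of a finite set $P$ of hybrid rules and
an external theory. The constraint {\bf true} is not written.
\end{df}

\begin{df}[Declarative semantics]
Let $\ground(P)$ be the set of instances of the rules of $P$ under groundings,
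and let
\[
 P/M=\{\,H\gets\ol L \mid (H\gets C,\ol L)\in \ground(P),\ M\models C\,\}.
\]
For a conjunction of literals $F$, or the negation of one, $\hp\wf F$ means
that every ground instance of $F$ is true in $\WF(P/M)$ for every $M$.
\end{df}

From now on a hybrid program $\hp$ is fixed. When a model $M$ is under
discussion, $S$-provability refers to $P/M$, and we write $\Gamma_M$ for the
operator $\Gamma$ of $P/M$.

\section{Reasoning with hybrid rules}\label{reasoning}

\subsection{Operational semantics}

We restate Definition 4.2 of \cite{DM09} in two steps. The first collects what
t-trees and tu-trees have in common.

\begin{df}\label{tree}
A \textbf{derivation tree} for a goal $G$ is a possibly infinite tree of goals
with root $G$. A node that consists of a constraint alone is a
\textbf{successful leaf}. In every other node a literal is selected. The
children of the node are those of the following \emph{candidates} whose
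constraints are satisfiable.
\begin{enumerate}
\item Let the node be $C,\ol L,p(\ol t),\ol{L'}$, with $p(\ol t)$ selected. For
each rule of $P$ for $p$, a variant $p(\ol u)\gets C',\ol K$ is chosen that has
no variable in common with the path from the root to the node. It gives the
candidate
\[ \ol t=\ol u,\,C,\,C',\,\ol L,\,\ol K,\,\ol{L'}. \]
\item Let the node be $C,\ol L,\neg A,\ol{L'}$, with $\neg A$ selected. A
constraint $D$ with $\var(D)\subseteq\var(C,A)$ is chosen, called the
\textbf{guard} of the node. The only candidate is
\[ D,\,C,\,\ol L,\,\ol{L'}. \]
\end{enumerate}
The tree is built \emph{via} a selection rule $\R$ if each selected literal is
given by $\R$, as a function of the path from the root to the node.
\end{df}

\begin{df}[Operational semantics]\label{opsem}
Consider a derivation tree for $G$. An \textbf{answer} is a constraint
$\restr{(E_1\lor\cdots\lor E_n)}{G}$, where $E_1,\ldots,E_n$ ($n\geq0$) are
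some of its successful leaves.

A \emph{cross-section} is a set of nodes that meets every path from the root
to a successful leaf. Let $\mathcal C$ be the set of constraints of the nodes
of a cross-section. If $\mathcal C$ is finite then
$\bigwedge_{C\in\mathcal C}\neg(\restr CG)$ is a \textbf{negative answer}. If
$\mathcal C$ is infinite then every constraint that has its free variables in
$\var(G)$ and implies $\neg(\restr CG)$ for all $C\in\mathcal C$ is a negative
answer.

Trees of \emph{rank} $k$, a countable ordinal, are defined by induction on
$k$, through a condition on the guard of each node $C,\ol L,\neg A,\ol{L'}$
with $\neg A$ selected.
\begin{itemize}
\item In a \textbf{t-tree} of rank $k$, the guard is {\bf false} or a negative
answer of a tu-tree for $C,A$ of rank $<k$.
\item In a \textbf{tu-tree} of rank $k$, the guard is {\bf true} or the
negation of an answer of a t-tree for $C,A$ of rank $<k$.%
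\footnote{The guard {\bf false} gives case 4(a)i of the original definition.
The guard {\bf true} gives case 4(b)i, where the original omits the
satisfiability test. This matters only if the constraint of the root is
unsatisfiable. Our proofs cover both versions: they use only that all children
are candidates and that no satisfiable candidate is missing.}
\end{itemize}
\end{df}

We say that a derivation tree for $G$ \textbf{accepts} a grounding $\theta$ in
$M$ if $M\models(\restr EG)\theta$ for some successful leaf $E$. Constraints
accumulate along a branch, so a successful leaf implies the constraint of each
node above it. Therefore:
\begin{equation}\label{accept}
\begin{array}{l}
\text{if $C$ is an answer and $M\models C\theta$, then $\theta$ is accepted;}\\[2pt]
\text{if $C$ is a negative answer and $M\models C\theta$, then $\theta$ is not accepted.}
\end{array}
\end{equation}

\subsection{Soundness}

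\subsubsection{Safeness}

The quantifiers in $\restr EG$ range over all elements of $M$, whereas $P/M$
speaks only of ground terms. Either of the following conditions from
\cite{DM09} closes this gap.

\begin{df}
A rule $H\gets C,\ol L$ is \textbf{safe} if for each of its free variables $x$
we have $\T\models C\to x=s$, for some $s$ that is a ground term or a variable
of a positive literal of $\ol L$. The program is safe if its rules are, and a
goal $G$ is safe if $p\gets G$ is, for a nullary $p$.

The constraints have the \textbf{witness property} if, for each $M$ and each
constraint $C$ whose existential closure is true in $M$, there is a grounding
$\sigma$ with $M\models C\sigma$.
\end{df}

The next lemma is the only place where these conditions are used.

\begin{lemma}\label{named}
Let $P$ be safe, or let the constraints have the witness property. If $E$ is a
successful leaf of a derivation tree for $G$ and $M\models(\restr EG)\theta$,
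then $M\models E\sigma$ for a grounding $\sigma$ that agrees with the grounding
$\theta$ on $\var(G)$.
\end{lemma}

The proof is in the Appendix. For a safe program it shows that being the value
of a ground term propagates from rule bodies to rule heads.

\subsubsection{Guards}

Fix $M$ and $S\subseteq\HB$. For a node $C,\ol L,\neg A,\ol{L'}$ with $\neg A$
selected and guard $D$, and a grounding $\sigma$ with $M\models C\sigma$,
consider the equivalence
\begin{equation}\label{exact}
   M\models D\sigma \quad\Longleftrightarrow\quad A\sigma\notin S .
\end{equation}
The guards of a tree are \textbf{sound for $S$} if $\Rightarrow$ holds for all
such nodes and groundings. They are \textbf{complete for $S$} if $\Leftarrow$
does.

\begin{lemma}[Guards]\label{guards}
Let $P$ be safe, or let the constraints have the witness property. Consider a
derivation tree for $G=C_0,\ol L$, a model $M$, a set $S\subseteq\HB$, a
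grounding $\theta$, and the statements
\begin{itemize}
\item[(a)] the tree accepts $\theta$ in $M$;
\item[(b)] $M\models C_0\theta$, and $\ol L\theta$ is $S$-provable.
\end{itemize}
If the guards are sound for $S$ then (a) implies (b). If they are complete for
$S$ then (b) implies (a).
\end{lemma}

The first implication is proved by reading a successful branch upwards. The
second is proved by descending the tree while the total size of the $S$-proofs
decreases. The details are in the Appendix.

\subsubsection{Soundness theorem}

\begin{lemma}[Soundness]\label{sound}
Let $P$ be safe, or let the constraints have the witness property. Consider a
goal $G=C_0,\ol L$, a model $M$ and a grounding $\theta$.
\begin{enumerate}
\item If $C$ is an answer of a t-tree for $G$ and $M\models C\theta$, then
$\ol L\theta$ is true in $\WF(P/M)$.
\item If $C$ is a negative answer of a tu-tree for $G$ and
$M\models(C_0,C)\theta$, then $\ol L\theta$ is false in $\WF(P/M)$.
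\end{enumerate}
\end{lemma}

\begin{proof}
Let $\WF(P/M)=(W,U)$. We prove both parts together, for all goals and
groundings, by transfinite induction on the rank.

1. By part 2 for lower ranks, the guards of the t-tree are sound for $U$. By
\eqref{accept} the tree accepts $\theta$. So $\ol L\theta$ is $U$-provable by
Lemma~\ref{guards}, and true by \eqref{truth}.

2. By part 1 for lower ranks, a guard that replaces $\neg A$ in the tu-tree can
be false under $\sigma$ only if $A\sigma\in W$. So the guards are complete for
$W$. By \eqref{accept} the tree does not accept $\theta$. As
$M\models C_0\theta$, Lemma~\ref{guards} shows that $\ol L\theta$ is not
$W$-provable. By \eqref{truth} it is false.
\end{proof}

\begin{theorem}[Soundness]\label{thsound}
Let $P$ be safe, or let the constraints have the witness property. Let
$G=C_0,\ol L$ be a goal and $\theta$ any substitution.
\begin{enumerate}
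\item If $C$ is an answer of a t-tree for $G$ and $\T\models C\theta$, then
$\hp\wf\ol L\theta$.
\item If $C$ is a negative answer of a tu-tree for $G$ and
$\T\models(C_0,C)\theta$, then $\hp\wf\neg\ol L\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{sound} to every $M$ and to $\theta\rho$, for every
grounding~$\rho$.
\end{proof}

\subsection{Completeness}

For a finite Herbrand universe we build one sequence of trees, alternately
tu-trees and t-trees, which follows the sequence $\Gamma_M^k(\emptyset)$ in all
models $M$ at once.

\begin{lemma}[Completeness]\label{complete}
Let the Herbrand universe be finite. Let $P$ be safe, or let the constraints
have the witness property. Fix a selection rule $\R$. For every natural number
$k$ and every goal $G=C_0,\ol L$ there is a constraint $N_k(G)$ such that
\begin{itemize}
\item for even $k$, it is a negative answer of a tu-tree of rank $k$ for $G$
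via~$\R$;
\item for odd $k$, it is the negation of an answer of a t-tree of rank $k$ for
$G$ via~$\R$;
\item for every $M$ and every grounding $\theta$,
\begin{equation}\label{inv}
M\models\neg N_k(G)\theta \quad\text{iff}\quad
M\models C_0\theta \text{ and } \ol L\theta \text{ is $\Gamma_M^k(\emptyset)$-provable}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k$. Build a derivation tree for $G$ via $\R$, giving a
node with constraint $C$ and selected literal $\neg A$ the guard {\bf true} if
$k=0$, and the guard $N_{k-1}(C,A)$ if $k>0$. This is a tree of rank $k$ and of
the required kind. In every $M$ its guards satisfy \eqref{exact} for
$S=\Gamma_M^k(\emptyset)$. For $k=0$ this is trivial. For $k>0$ it is
\eqref{inv} for $k-1$ and the goal $C,A$, since the
$\Gamma_M^{k-1}(\emptyset)$-provable atoms are the members of
$\Gamma_M^k(\emptyset)$. So by Lemma~\ref{guards}, the tree accepts $\theta$ in
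$M$ iff the right-hand side of \eqref{inv} holds. It remains to express
acceptance by a constraint of the required form.

Fix $\theta$. The right-hand side of \eqref{inv} depends on $M$ only through
the truth values of finitely many sentences, namely $C_0\theta$ and the
constraints of $\ground(P)$. Hence there is a Boolean combination $B$ of these
sentences such that $\theta$ is accepted in $M$ iff $M\models B$. Then
\[
 \T\cup\{B\}\cup\{\,\neg(\restr EG)\theta \mid E \text{ is a successful leaf}\,\}
\]
has no model. By compactness, the same holds with only finitely many leaves
$E$. So whenever $\theta$ is accepted, one of these leaves accepts it. There
are finitely many ways to ground $\var(G)$. Taking together the leaves obtained
for all of them, we get an answer $C^*$ such that, for all $M$ and $\theta$,
\[
   M\models C^*\theta \quad\text{iff}\quad \text{the tree accepts $\theta$ in $M$.}
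\]
For odd $k$ put $N_k(G)=\neg C^*$.

For even $k$ use the cross-section that consists of all successful leaves. If
it has finitely many constraints, let $N_k(G)$ be its negative answer, which
expresses non-acceptance by definition. Otherwise put
\[
   N_k(G)\;=\;\neg C^*\land\bigwedge_{x\in\var(G)}\ \bigvee_{c\in\F}\,x=c .
\]
A valuation that satisfies this constraint in $M$ coincides on $\var(G)$ with a
grounding that is not accepted in $M$. So $N_k(G)$ implies $\neg(\restr EG)$
for each successful leaf $E$, and is a negative answer. Its second conjunct is
true under every grounding, so \eqref{inv} holds.
\end{proof}

\begin{theorem}[Completeness]\label{thcomplete}
Let the Herbrand universe be finite. Let $P$ be safe, or let the constraints
have the witness property. For every goal $G=C_0,\ol L$ and selection rule $\R$
there are a t-tree with an answer $C^+$ and a tu-tree with a negative answer
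$C^-$, both for $G$, via $\R$ and of finite rank, such that for every grounding
$\theta$:
\begin{enumerate}
\item if $\hp\wf\ol L\theta$ then $\T\models(C_0\to C^+)\theta$;
\item if $\hp\wf\neg\ol L\theta$ then $\T\models C^-\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rule predicates that occur neither in $P$ nor in $G$ play no role, so we may
take $\HB$ to be finite. Choose an even $k\geq|\HB|$. Let $C^-=N_k(G)$, and let
$C^+$ be the answer whose negation is $N_{k+1}(G)$. By \eqref{inv},
\eqref{stages} and \eqref{truth}, for every $M$ and $\theta$,
\[
\begin{array}{lcl}
M\models C^+\theta & \text{iff} &
   M\models C_0\theta \text{ and } \ol L\theta \text{ is true in } \WF(P/M),\\[2pt]
M\models C^-\theta & \text{iff} &
   M\models\neg C_0\theta \text{ or } \ol L\theta \text{ is false in } \WF(P/M).
\end{array}
\]
Both claims follow.
\end{proof}

For finite $\F$, the version of CET in \cite{DM09} includes a domain closure
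axiom. Over a finite Herbrand universe this axiom implies the witness property.
In its presence, therefore, Theorem~\ref{thcomplete} needs no safeness
condition at all.

Part 1 of Theorem~\ref{thsound} and part 2 of Theorem~\ref{thcomplete} give the
corresponding clauses of \cite{DM09} as printed. In the other two clauses
$C_0$ is left out there. Negative soundness assumes only $\T\models C\theta$,
and positive completeness concludes $\T\models C^+\theta$ whenever $C_0\theta$
is satisfiable. The following example shows that $C_0$ is needed.

\begin{example}\label{proviso}
Let $\F=\{a,b\}$, $\T=\mathrm{CET}$ and $P=\{p(b)\}$, so that $\hp\wf p(b)$.
The program and the two goals below are safe.

The tu-tree for $x=a,\,p(x)$ has no successful leaf, so {\bf true} is a
negative answer. It holds under $\theta=\{x/b\}$, although $p(x)\theta$ is not
false.

Now let $q$ be a constraint predicate. The constraint of the goal
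$q(b),\,p(b)$ is satisfiable. But every answer for this goal implies $q(b)$,
so no answer follows from $\T$.
\end{example}

In general every answer implies $C_0$. So the printed conclusion
$\T\models C^+\theta$ is possible only if $\T\models C_0\theta$, and in that
case Theorem~\ref{thcomplete} gives it. The lemmas of \cite{DM09} behind the
two theorems do take $C_0$ into account, as they instantiate a goal only when
its constraint is true.

\section{Decidability}\label{decid}

The following is Theorem 5.1 of \cite{DM09}. It is derived there from
soundness, completeness and finite representations of maximal trees. It can be
proved without trees.

\begin{theorem}[Decidability]
Let the Herbrand universe be finite, and let $\T\models C$ be decidable for
closed constraints $C$. Then $\hp\wf A$ and $\hp\wf\neg A$ are decidable, given
$P$ and a ground atom $A$.
\end{theorem}

\begin{proof}
Let $C_1,\ldots,C_m$ be the constraints of $\ground(P)$. Consider the $2^m$
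conjunctions $B$ that contain, for each $i$, either $C_i$ or $\neg C_i$. Every
$M$ satisfies one of them, and that one determines $P/M$. A given $B$ is
satisfied by some $M$ iff $\T\not\models\neg B$, which is decidable. So we can
list the finitely many programs $P/M$, compute their well-founded models by
\eqref{stages}, and look up $A$ in each.
\end{proof}

\section{Related Work}

Hybrid programs, their two semantics, the safeness and witness conditions, and
the theorems reproved here are due to Drabent and Ma\l uszy\'nski \cite{DM09}.
Theirs is the only earlier proof known to us. Their trees extend Drabent's
constructive negation for normal programs \cite{Dra93,Dra95}, which in turn
generalizes SLS-resolution \cite{Prz89}. The idea of comparing a tree with a
definite program in which negative literals are assumed as facts is already
present in their proof, as is the correspondence between ranks and stages of
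$\Psi$. In contrast to that proof, we make the comparison once, for arbitrary
guards and an arbitrary set $S$. Soundness then uses only that the well-founded
model is a fixed point.

The trees of Lemma~\ref{complete} play the role of the maximal trees of
\cite{DM09}. There the existence of finite answers is established first, by
rewriting leaves into solved forms, and their meaning is determined afterwards.
We proceed in the opposite order, which makes the rewriting and the safeness of
goals unnecessary. Lemma~\ref{named} replaces their Lemma 4.7, by which the
descendants of a safe goal are safe. With non-constant function symbols that
invariant needs adjustment: the safe goal $p(x)$ and the safe rule
$p(f(y))\gets r(y)$ give the unsafe goal $x=f(y),\,r(y)$. Arguing about values
in a model avoids the problem.

The tools we use are classical. The description of the well-founded semantics
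\cite{VRS91} by $\Gamma$ is Van Gelder's alternating fixpoint \cite{VG93}. The
SLX procedure of Alferes, Dam\'asio and Pereira \cite{ADP95} also pairs two
kinds of trees to compute a well-founded semantics, for programs without an
external theory. The descent on the size of proofs in Lemma~\ref{guards} is
St\"ark's method for proving completeness of SLD-resolution \cite{Sta90},
applied to constrained goals; see \cite{GHM26} for a recent comparison of proof
trees and stepwise derivations.

Obtaining a finite disjunction of answers by compactness is familiar from
Maher's completeness theorem for definite constraint programs \cite{Mah87}.
Here it is applied at each rank, to the sentence $B$ supplied by
Lemma~\ref{guards}. Disjunctions of constraints from different derivations
also underlie $\mathcal{AL}$-log \cite{DLNS98}. The enumeration of truth
assignments in Section~\ref{decid} follows the pattern of Rosati's algorithm
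for $\mathcal{DL}$+\emph{log} \cite{Ros06}, which concerns stable models.

\section{Conclusions}

For hybrid programs that are safe, or whose constraints have the witness
property, both main results of \cite{DM09} follow from one lemma on guards.
Both hold relative to the constraint of the goal.
\begin{itemize}
\item Soundness is the lemma applied to the two components of the well-founded
model. It holds for arbitrary function symbols and transfinite ranks.
\item Completeness, over a finite Herbrand universe, is the lemma applied to
the stages of the alternating fixpoint, together with compactness. It holds
for every goal and every selection rule.
\end{itemize}
Completeness is an existence statement, here as in \cite{DM09}. We have not
considered how to find the trees efficiently.

\appendix
\section*{Appendix}

We prove Lemmas~\ref{named} and~\ref{guards}. Both concern an arbitrary
derivation tree, so ranks and subsidiary trees do not occur.

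\begin{proof}[Proof of Lemma~\ref{named}]
Take a valuation $v$ in $M$ that satisfies $E$ and gives each $x\in\var(G)$ the
value of $x\theta$. If the witness property holds, apply it to the constraint
$E\land\bigwedge_{x\in\var(G)}x=x\theta$. By freeness, the resulting grounding
agrees with $\theta$ on $\var(G)$.

Now let $P$ be safe. Call a term \emph{named} if its value under $v$ is the
value of a ground term. By freeness, $f(t_1,\ldots,t_n)$ is named iff all the
$t_i$ are. So a term is named iff all its variables are.

We show that the free variables of each rule variant $R$ used on the branch to
$E$ are named, going from the last variant to the first. A positive body
literal $p(\ol t)$ of $R$ is selected further down the branch, and is resolved
with a later variant with head $p(\ol u)$. The terms $\ol u$ are named by
induction, and $v$ satisfies $\ol t=\ol u$. So the variables of $\ol t$ are
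named. As $R$ is safe and $v$ satisfies its constraint, all free variables of
$R$ are named.

Guards introduce no free variables. Hence each variable in
$\var(E)\setminus\var(G)$ is free in one of these variants, and is named. Let
$\sigma$ send it to a ground term with the same value, and agree with $\theta$
elsewhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{guards}]
Let the guards be sound for $S$, and assume (a). By Lemma~\ref{named} there are
a successful leaf $E$ and a grounding $\sigma$, agreeing with $\theta$ on
$\var(G)$, such that $M\models E\sigma$. All constraints on the branch to $E$
are then true under $\sigma$; in particular $M\models C_0\theta$. We show,
from the leaf upwards, that the literals of each node on the branch are
$S$-provable under $\sigma$. The leaf has none, and in passing from a child to
its parent only the selected literal has to be considered.
\begin{itemize}
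\item Let it be $\neg A$. The guard and the constraint of the parent are true
under $\sigma$, so $A\sigma\notin S$.
\item Let it be $p(\ol t)$, resolved with $p(\ol u)\gets C',\ol K$. Both
$\ol t=\ol u$ and $C'$ are true under $\sigma$. So $\ol t\sigma$ and
$\ol u\sigma$ are identical, and $p(\ol t)\sigma\gets\ol K\sigma$ is a rule of
$P/M$. Its body is $S$-provable, hence so is its head.
\end{itemize}
At the root this gives (b).

Now let the guards be complete for $S$, and assume (b). Call a pair of a node
$C,\ol J$ and a grounding $\sigma$ \emph{good} if $\sigma$ agrees with $\theta$
on $\var(G)$, $M\models C\sigma$, and $\ol J\sigma$ is $S$-provable. Its
\emph{weight} is the sum, over the literal occurrences in $\ol J\sigma$, of the
numbers of nodes of their smallest $S$-proofs. The root with $\theta$ is good.
Take a good pair of least weight, and suppose that a literal is selected in its
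node.
\begin{itemize}
\item Let it be $\neg A$. Then $A\sigma\notin S$, so the guard is true under
$\sigma$. The candidate is therefore a child, and with $\sigma$ it forms a good
pair of smaller weight.
\item Let it be $p(\ol t)$. A smallest $S$-proof of $p(\ol t)\sigma$ uses at
its root a rule of $P/M$. This rule is $(p(\ol u)\gets\ol K)\tau$, for one of
the variants $p(\ol u)\gets C',\ol K$ chosen at the node and a grounding $\tau$
with $M\models C'\tau$. The variant shares no variable with the node or with
$G$, so we may take $\tau$ to agree with $\sigma$ on the free variables of
both. Then $\ol t=\ol u,C,C'$ is true under $\tau$, so the corresponding
candidate is a child. With $\tau$ it forms a good pair. Its weight is smaller,
since the proof of $p(\ol t)\sigma$ is replaced by its immediate subtrees.
\end{itemize}
Both cases contradict minimality. So the node is a successful leaf $E$ with
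$M\models E\sigma$, and hence $M\models(\restr EG)\theta$.
\end{proof}

\end{document}
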